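\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\eps}{\epsilon}
\newcommand{\ph}{\varphi}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\qed}{\hfill$\Box$\par\medskip}

\begin{document}

\begin{center}
{\bf A Short Proof of the Asymptotics of the Kernel Estimator\\
of a Linear Multiplier under Bifractional Noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract:}
Let $dX_t=\theta(t)X_t\,dt+\eps\,dW^{H,K}_t$, where $W^{H,K}$ is a bifractional Brownian motion with $HK\in(\frac12,1)$. One integration by parts writes the kernel estimator of the drift as a constant plus a single Wiener integral. The estimator is therefore normal for every $\eps$, and its uniform consistency, rate of convergence and limit law as $\eps\to0$ can be read from its mean and variance. This proves the main results of Prakasa Rao (2024a) without Gronwall's lemma, a maximal inequality or Slutsky's theorem. It also gives the exact asymptotic risk, and it corrects the centering and the variance stated there for the limit law.

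\head{Keywords:} Kernel estimator, Linear multiplier, Small noise, Bifractional Brownian motion.

\head{Mathematics Subject Classification:} Primary 60G22, Secondary 62G05.

\section{Introduction}

Inference for stochastic differential equations with fractional noise is treated in the books of Mishura (2008) and Prakasa Rao (2010). The bifractional Brownian motion (bifBm) of Houdr\'e and Villa (2003) is a two-parameter extension of fractional Brownian motion (fBm) which is self-similar but need not have stationary increments. Kernel estimators for systems with small Brownian noise are developed in Kutoyants (1994). Mishra and Prakasa Rao (2011) applied them to a linear multiplier under fBm noise, and Keddi et al.\ (2020) to a trend under bifBm noise.

Prakasa Rao (2024a) considered an unknown function $\theta$ in the model
\[
dX_t=\theta(t)X_t\,dt+\eps\,dW_t^{H,K},\qquad X_0=x_0,\quad 0\le t\le T.
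\]
The main results of that paper, Theorems 4.1--4.3, concern the consistency, the rate and the limit law of a kernel estimator as $\eps\to0$. Their proofs split the error into three terms and compare $X$ with the noise-free solution by Gronwall's lemma. The limit law also needs a maximal inequality for bifBm, taken from a separate preprint, followed by Markov's inequality and Slutsky's theorem. The same scheme is followed for general Gaussian noise in Prakasa Rao (2024b) and for Hermite noise in Prakasa Rao (2026). We know of no other proof.

Our proof does not estimate the process $X$ at all. Lemma 3.1 eliminates $X$ from the estimator: the only effect of the feedback term on the noise is to add a bounded deterministic function to the kernel. The law of the error is then known (Proposition 5.1), and all three theorems follow from it.

We keep the numbering of Prakasa Rao (2024a). Theorem 4.1 is proved for the Lipschitz class used in the original proof, and more generally for every bounded equicontinuous class. Theorem 4.2 is proved as stated there, and the limiting constant is identified. Theorem 4.3 is false as printed there, so we prove it with the correct centering and variance, and without the restriction $k>1$. The remarks at the end of Section 5 show that these readings and corrections are necessary.

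The ingredients are known. Lemma 3.1 is the classical method of the adjoint equation, and the bias expansion is the usual one for kernels of higher order. The splitting of the covariance in Section 2 is the one used by Chen and Zhou (2020) in parametric problems, and it reflects the decomposition of bifBm due to Lei and Nualart (2009). What we add is their use to obtain the law of this estimator directly. Each of them is proved below.

\section{Bifractional Brownian motion}

Fix $H\in(0,1)$ and $K\in(0,1]$ with $h=HK>\frac12$. Let $W=W^{H,K}$ be a bifBm, that is, a continuous centered Gaussian process with covariance
\[
R(s,t)=2^{-K}\big[(s^{2H}+t^{2H})^K-|s-t|^{2h}\big],\qquad s,t\ge0.
\]
Put $\beta=2^{1-K}h(2h-1)$, $c=2^{2-K}H^2K(1-K)$ and
\[
p(s,t)=\beta|s-t|^{2h-2},\qquad q(s,t)=c\,(s^{2H}+t^{2H})^{K-2}(st)^{2H-1}.
\]
Since $2h-2>-1$ and $s^{2H}+t^{2H}\ge2(st)^H$, we have
\begin{equation}\label{pq}
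\sup_{0\le s\le T}\int_0^Tp(s,t)\,dt<\infty,\qquad 0\le q(s,t)\le(st)^{h-1}.
\end{equation}
In particular $p$ and $q$ are integrable on $[0,T]^2$. Their integrals over $[0,s]\times[0,t]$ are, respectively,
\[
2^{-K}\big[s^{2h}+t^{2h}-|s-t|^{2h}\big]\quad\mbox{and}\quad
2^{-K}\big[s^{2h}+t^{2h}-(s^{2H}+t^{2H})^K\big],
\]
and the difference of these is $R(s,t)$. Hence, for every step function $f$,
\begin{equation}\label{iso}
\int_0^Tf\,dW\ \sim\ N\Big(0,\ \int_0^T\!\!\int_0^Tf(s)f(s')\,(p-q)(s,s')\,ds\,ds'\Big).
\end{equation}

A bounded measurable $f$ is the a.e.\ limit of uniformly bounded step functions. By dominated convergence their integrals converge in $L^2(P)$ to a limit which depends only on $f$ and satisfies (\ref{iso}). This limit is the Wiener integral of $f$. If $f$ is Lipschitz, its Riemann--Stieltjes sums form one such approximation, so the Wiener integral agrees almost surely with the pathwise integral.

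\section{Preliminaries}

Let $x_0$ be a fixed real number. We work under the following condition.

\head{$(A_1)$} The function $\theta$ is measurable and $|\theta|\le L$ on $[0,T]$.
\medskip

\noindent The observed process is the continuous solution of
\begin{equation}\label{sde}
X_t=x_0+\int_0^t\theta(s)X_s\,ds+\eps W_t,\qquad 0\le t\le T.
\end{equation}
As usual, $\int g\,dX$ means $\int g\theta X\,ds+\eps\int g\,dW$. The noise-free solution and its drift are
\[
x_t=x_0\exp\Big(\int_0^t\theta(s)\,ds\Big),\qquad J(t)=\theta(t)x_t.
\]

\head{Lemma 3.1:} {\it Assume $(A_1)$. For a bounded measurable function $g$ on $[0,T]$, put
\[
r(s)=\int_s^Tg(\tau)\theta(\tau)\exp\Big(\int_s^\tau\theta(v)\,dv\Big)d\tau.
\]
Then $\|r\|_\infty\le Le^{LT}\|g\|_1$ and, almost surely,}
\begin{equation}\label{key}
\int_0^Tg\,dX=\int_0^TgJ\,ds+\eps\int_0^T(g+r)\,dW.
\end{equation}

\head{Proof:} The bound on $r$ is immediate. The function $r$ is Lipschitz, with
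\[
r'=-\theta(g+r)\ \mbox{ a.e.},\qquad r(T)=0,\qquad r(0)x_0=\int_0^TgJ\,ds.
\]
Pathwise integration by parts and (\ref{sde}) give
\[
-r(0)x_0=\int_0^Tr'X\,ds+\int_0^Tr\,dX=-\int_0^Tg\theta X\,ds+\eps\int_0^Tr\,dW.
\]
Thus $\int g\theta X\,ds=\int gJ\,ds+\eps\int r\,dW$. Add $\eps\int g\,dW$ to both sides. \qed

\section{Main Results}

Fix $L,L_1>0$. For an integer $n\ge0$, let $\Theta_n(L)$ consist of the $n$ times differentiable functions on $[0,T]$ for which $|\theta|\le L$ and $\theta^{(n)}$ is Lipschitz with constant $L_1$. The kernel $G$ is bounded and measurable, vanishes outside an interval $[A,B]$ with $A<0<B$, and satisfies

\head{$(A_2)$} $\int_A^BG(u)\,du=1$.
\medskip

\noindent For a bandwidth $\ph=\ph_\eps>0$, the estimator is
\begin{equation}\label{est}
\hat J_t=\frac1\ph\int_0^TG\Big(\frac{s-t}{\ph}\Big)\,dX_s.
\end{equation}
This is the quantity written $\hat\theta_tX_t$ in Prakasa Rao (2024a). Throughout, $0<a\le b<T$.

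\head{Theorem 4.1:} {\it Let $\Theta$ be $\Theta_0(L)$, or any equicontinuous class of functions on $[0,T]$ bounded by $L$. Assume $(A_2)$, and let $\ph_\eps\to0$ and $\eps^2\ph_\eps^{2HK-2}\to0$. Then}
\[
\lim_{\eps\to0}\ \sup_{\theta\in\Theta}\ \sup_{a\le t\le b}E_\theta|\hat J_t-J(t)|^2=0.
\]

For the next two theorems, fix an integer $k\ge0$ and require also

\head{$(A_3)$} $\int_A^Bu^jG(u)\,du=0$ for $1\le j\le k$.
\medskip

\noindent Define
\[
\gamma=\frac{k+1}{k+2-HK},\qquad
\mu(t)=\frac{J^{(k+1)}(t)}{(k+1)!}\int_A^Bu^{k+1}G(u)\,du,
\]
\begin{equation}\label{sigma}
\sigma^2=2^{1-K}HK(2HK-1)\int_A^B\!\!\int_A^BG(u)G(v)|u-v|^{2HK-2}\,du\,dv.
\end{equation}
Since $\gamma<1$, the exponent $\min(2,2\gamma)$ in the original statement of the next theorem equals $2\gamma$.

\head{Theorem 4.2:} {\it Assume $(A_2)$ and $(A_3)$, and let $\ph_\eps=\eps^{1/(k+2-HK)}$. Then
\[
\limsup_{\eps\to0}\ \sup_{\theta\in\Theta_{k+1}(L)}\ \sup_{a\le t\le b}\eps^{-2\gamma}E_\theta|\hat J_t-J(t)|^2<\infty.
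\]
More precisely, $\eps^{-2\gamma}E_\theta|\hat J_t-J(t)|^2\to\mu(t)^2+\sigma^2$ uniformly in these $\theta$ and $t$.}

\head{Theorem 4.3:} {\it Under the assumptions of Theorem 4.2, let $\theta\in\Theta_{k+1}(L)$ and $0<t<T$. Then, as $\eps\to0$,}
\[
\eps^{-\gamma}\big(\hat J_t-J(t)-\ph_\eps^{k+1}\mu(t)\big)\ \stackrel{d}{\longrightarrow}\ N(0,\sigma^2).
\]

\section{Proofs of Theorems}

Take $\ph$ so small that $a+\ph A\ge a/2$ and $b+\ph B\le T$. Constants in $O(\cdot)$ do not depend on $\eps$, on $\ph$, on $t\in[a,b]$, or on the choice of $\theta$ in the class under consideration.

\head{Proposition 5.1:} {\it Under $(A_1)$ and $(A_2)$, the error $\hat J_t-J(t)$ has exactly the law $N(m,\eps^2V)$, where}
\begin{equation}\label{law}
m=\int_A^BG(u)\big[J(t+\ph u)-J(t)\big]du,\qquad V=\sigma^2\ph^{2h-2}+O(1).
\end{equation}

\head{Proof:} Apply Lemma 3.1 to $g(s)=\ph^{-1}G((s-t)/\ph)$. This function vanishes outside $[a/2,T]$ and $\|g\|_1=\|G\|_1$, so $\|r\|_\infty=O(1)$. Put $f=g+r$. By (\ref{key}), $(A_2)$ and (\ref{iso}), the error is $m+\eps\int f\,dW\sim N(m,\eps^2V)$. As $p$ is symmetric,
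\[
V=\iint g(s)g(s')\,p+\iint(2g+r)(s)\,r(s')\,p-\iint f(s)f(s')\,q,
\]
where the integrals are over $(s,s')\in[0,T]^2$. The substitution $s=t+\ph u$, $s'=t+\ph v$ shows that the first term equals $\sigma^2\ph^{2h-2}$. By (\ref{pq}), the absolute values of the other two are at most
\[
\|2g+r\|_1\,\|r\|_\infty\,\sup_s\int_0^Tp(s,s')\,ds'=O(1)
\]
and
\[
\Big(\int_0^T|f(s)|s^{h-1}ds\Big)^2\le\Big((a/2)^{h-1}\|G\|_1+\|r\|_\infty\frac{T^h}{h}\Big)^2=O(1),
\]
respectively. \qed

\head{Proof of Theorem 4.1:} The risk is $m^2+\eps^2V$, and $\eps^2V\to0$ uniformly by (\ref{law}). Moreover
\[
|J(s)-J(t)|\le|x_0|e^{LT}\big(|\theta(s)-\theta(t)|+L^2|s-t|\big),
\]
so $m\to0$ uniformly by equicontinuity. \qed

\head{Proof of Theorems 4.2 and 4.3:} We first check that the smoothness of $J$ is uniform over $\Theta_{k+1}(L)$. Let $Q$ be the Taylor polynomial of $\theta$ of degree $k+1$ at $0$. Repeated integration of the Lipschitz condition gives $|(\theta-Q)^{(j)}|\le L_1T^{k+2-j}$ on $[0,T]$ for $0\le j\le k+1$. In particular $\|Q\|_\infty=O(1)$. All norms on the polynomials of degree at most $k+1$ are equivalent, so the derivatives of $Q$ are $O(1)$ too. Hence $\theta,\dots,\theta^{(k+1)}$ are uniformly bounded and uniformly Lipschitz, as is $x$. The same is true of $J^{(k+1)}$, which is a fixed polynomial in these functions because $x'=\theta x$.

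Thus $\mu(t)=O(1)$, and Taylor's formula in (\ref{law}), together with $(A_3)$, gives
\[
m=\ph^{k+1}\mu(t)+O(\ph^{k+2}).
\]
The bandwidth satisfies $\eps^\gamma=\ph^{k+1}=\eps\ph^{h-1}$. Proposition 5.1 therefore reads
\begin{equation}\label{final}
\eps^{-\gamma}\big(\hat J_t-J(t)\big)\ \sim\ N\big(\mu(t)+O(\ph),\ \sigma^2+O(\ph^{2-2h})\big).
\end{equation}
Taking second moments gives Theorem 4.2. Normal laws converge when their parameters do, so subtracting $\mu(t)$ and taking $a=b=t$ gives Theorem 4.3. \qed

The proofs are now complete. The following remarks compare our statements with those printed in Prakasa Rao (2024a).

\head{Remark 5.2 (the classes).} That paper describes $\Theta_0(L)$ both as the class of all functions bounded by $L$ and as the case $k=0$ of $\Theta_k(L)$. Its bias estimate (5.3) requires the second meaning, and with the first the theorem is false for $x_0\ne0$. To see this, fix $\eps$ and take smooth functions $0\le\theta\le L$ with $\theta(t)=L$ whose supports shrink to $\{t\}$. Then $m\to-Lx_0$ in (\ref{law}), so the supremum of the risk is at least $L^2x_0^2$. The same example shows that $L_1$ must be common to the whole class in Theorems 4.1 and 4.2.

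\head{Remark 5.3 (the centering).} The printed Theorem 4.3 subtracts $\mu(t)$ in place of $\ph^{k+1}\mu(t)$; the factor is lost in equation (5.9) there. By (\ref{final}), the variable so centered has bounded variance and mean $(1-\eps^{-\gamma})\mu(t)+o(1)$. It has no limit law unless $\mu(t)=0$.

\head{Remark 5.4 (the variance).} In our notation the printed variance is $\iint G(u)G(v)(-p-q)(u,v)\,du\,dv$. The sign of $p$ is a slip, since for $K=1$ this expression equals $-\sigma^2$. The correct sign, and the case $K=1$ of (\ref{sigma}), appear in Prakasa Rao (2026).

The term in $q$ must also be removed. It involves negative arguments, and to give it a meaning we extend $R$ by writing $|s|^{2H}+|t|^{2H}$ for $s^{2H}+t^{2H}$. Then $q$ is odd in each variable, and the formula $\Gamma(2-K)y^{K-2}=\int_0^\infty\lambda^{1-K}e^{-\lambda y}d\lambda$ shows that $\iint G(u)G(v)q(u,v)\,du\,dv$ equals
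\[
\frac{c}{\Gamma(2-K)}\int_0^\infty\lambda^{1-K}\Big(\int_0^\infty[G(u)-G(-u)]u^{2H-1}e^{-\lambda u^{2H}}du\Big)^2d\lambda.
\]
By uniqueness of Laplace transforms, this vanishes exactly when $K=1$ or $G$ is even a.e. In those cases the printed variance, with its sign repaired, agrees with (\ref{sigma}). In all other cases it is too small.

\section{Alternate Estimator for the Multiplier $\theta(\cdot)$}

The results above concern the product $J=\theta x$. Section 6 of Prakasa Rao (2024a) states a supplementary theorem on a different estimator, aimed at $\theta$ itself. We do not claim that theorem. Its auxiliary process $Y$ is defined from $\theta$ and $W$ rather than from the observations, and its rate comes from omitting the factor $\ph^{-2}$ in the term called $D_3$ there.

A truncation of (\ref{est}) suffices to estimate $\theta$. Let $\tilde\theta_t$ be the point of $[-L,L]$ nearest to $\hat J_t/X_t$, with $\tilde\theta_t=0$ if $X_t=0$.

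\head{Corollary 6.1:} {\it Let $x_0\ne0$. Under the assumptions of Theorem 4.1, $E_\theta|\tilde\theta_t-\theta(t)|^2\to0$. Under those of Theorem 4.2, $E_\theta|\tilde\theta_t-\theta(t)|^2=O(\eps^{2\gamma})$. Both statements are uniform over the respective class and over $t\in[a,b]$.}

\head{Proof:} Since $|\theta(t)|\le L$, we have $|\tilde\theta_t-\theta(t)|\le2L$ and $|\tilde\theta_t-\theta(t)|\,|X_t|\le|\hat J_t-\theta(t)X_t|$. Therefore
\[
|x_0|e^{-LT}|\tilde\theta_t-\theta(t)|\le|x_t|\,|\tilde\theta_t-\theta(t)|\le|\hat J_t-J(t)|+3L|X_t-x_t|.
\]
Lemma 3.1 with $g=1_{[0,t]}$ gives $X_t-x_t=\eps\int f\,dW$ with $|f|\le1+LTe^{LT}$. Hence $E_\theta|X_t-x_t|^2=O(\eps^2)$ by (\ref{iso}). Now apply Theorems 4.1 and 4.2, recalling that $\gamma<1$. \qed

\head{References:}
\begin{description}

\item Chen, Y. and Zhou, H. 2020. Parameter estimation for an Ornstein--Uhlenbeck process driven by a general Gaussian noise, arXiv:2002.09641.

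\item Houdr\'e, C. and Villa, J. 2003. An example of infinite dimensional quasi-helix, {\it Contemp. Math.}, 336: 195--201.

\item Keddi, A., Madani, F. and Bouchentouf, A.A. 2020. Nonparametric estimation of trend function for stochastic differential equations driven by a bifractional Brownian motion, {\it Acta Univ. Sapientiae, Mathematica}, 12: 128--145.

\item Kutoyants, Y.A. 1994. {\it Identification of Dynamical Systems with Small Noise}, Dordrecht, Kluwer.

\item Lei, P. and Nualart, D. 2009. A decomposition of the bifractional Brownian motion and some applications, {\it Statist. Probab. Lett.}, 79: 619--624; arXiv:0803.2227.

\item Mishra, M.N. and Prakasa Rao, B.L.S. 2011. Nonparametric estimation of linear multiplier for fractional diffusion processes, {\it Stochastic Anal. Appl.}, 29: 706--712.

\item Mishura, Y. 2008. {\it Stochastic Calculus for Fractional Brownian Motion and Related Processes}, Berlin, Springer.

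\item Prakasa Rao, B.L.S. 2010. {\it Statistical Inference for Fractional Diffusion Processes}, London, Wiley.

\item Prakasa Rao, B.L.S. 2024a. Nonparametric estimation of linear multiplier for processes driven by a bifractional Brownian motion, arXiv:2406.07889.

\item Prakasa Rao, B.L.S. 2024b. Nonparametric estimation of linear multiplier in stochastic differential equations driven by general Gaussian processes, {\it J. Nonparametric Stat.}, 36: 981--993. (We refer to the version arXiv:2209.02144.)

\item Prakasa Rao, B.L.S. 2026. Nonparametric estimation of linear multiplier for processes driven by a Hermite process, arXiv:2602.16223.

\end{description}

\end{document}
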